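# Uniform Residual Rates for Halpern-Type Proximal Iterations in Banach Spaces: The Role of Halpern's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case last-iterate residual of the Halpern-type proximal iteration for monotone generalized mixed equilibrium problems. The proximal parameter is constant, and the weights are nonincreasing and tend to zero. In infinite-dimensional $L^p$ spaces, $1<p<\infty$, $p\ne2$, we prove that this residual tends to zero if and only if the weights satisfy the condition in Halpern's paper of 1967. The same holds in every uniformly convex and uniformly smooth space in which a non-Hilbert space $\ell_p(X)$ is finitely representable. In these spaces, therefore, neither the proximal point algorithm nor the Halpern-type iteration with weights $1/(n+1)$ has any problem-independent residual rate, however slow. In Hilbert spaces they have the rates $O(n^{-1/2})$ and $O(n^{-1})$. A characterization of Hilbert spaces and examples are also given.

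## 1. Introduction

Throughout, $E$ is a real, uniformly convex and uniformly smooth Banach space, $J:E\to E^*$ is its normalized duality mapping, and $C\subset E$ is nonempty, closed and convex. The generalized mixed equilibrium problem asks for $\hat x\in C$ with
$$f(\hat x,y)+\langle y-\hat x,A\hat x\rangle+\varphi(y)\ge\varphi(\hat x),\quad\forall y\in C.\tag{1.1}$$
Here $A:C\to E^*$ is continuous and monotone, $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, and $f:C\times C\to\mathbb R$ satisfies the conditions of Blum and Oettli [1]. That is, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

When $f=0$ and $\varphi=0$, (1.1) is a variational inequality. For $r>0$ and $x\in E$, exactly one point $z=T_rx\in C$ satisfies
$$f(z,y)+\langle y-z,Az\rangle+\varphi(y)+\tfrac1r\langle y-z,Jz-Jx\rangle\ge\varphi(z),\quad\forall y\in C\tag{1.2}$$
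(see [2]).

Building on Halpern [3] and on Kohsaka and Takahashi [4], Cholamjiak, Suantai and Cho [5] considered the iteration
$$x_1=x\in C,\qquad y_n=T_{r_n}x_n,\qquad x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJx+(1-\alpha_n)Jy_n\big),\tag{1.3}$$
where $\Pi_C$ is the generalized projection. They proved strong convergence for every solvable problem when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf r_n>0$. They illustrated its speed on the real line with the weights $1/(80n)$ and $1/(100n)$.

We ask whether the speed of (1.3) can be guaranteed in advance. We keep $r_n$ constant, so that $r_n=1$ after rescaling the data, and we always assume that
$$1>\alpha_1\ge\alpha_2\ge\cdots\ge0,\qquad\alpha_n\to0.\tag{1.4}$$
The choice $\alpha_n\equiv0$ is the proximal point algorithm. The *worst-case residual* is
$$R_n(E)=\sup\|x_n-T_1x_n\|,\tag{1.5}$$
where the supremum is over all $C,f,A,\varphi$ for which (1.1) has a solution of norm at most $1$, and all $x\in C$ with $\|x\|\le1$. A uniform rate exists precisely when $R_n(E)\to0$.

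In a Hilbert space, $R_n=O(n^{-1/2})$ for $\alpha_n\equiv0$ [6] and $R_n=O(1/n)$ for $\alpha_n=1/(n+1)$ [7, 8]. For averaged and Halpern iterations of nonexpansive mappings, these orders persist in all normed spaces [7, 9–11]. Outside Hilbert spaces, however, $T_r$ is only of firmly nonexpansive type [12] and need not be nonexpansive. For related iterations, Pischke and Kohlenbach [13] and Pischke [14] obtained rates of metastability, which locate long stretches of good iterates but do not control a prescribed iterate.

The closest negative result we know is that of Cai et al. [15]. They showed that optimistic follow-the-regularized-leader methods have no uniform last-iterate rate in $2\times2$ games. Their examples use the boundary of the simplex, and Proposition 3.4 below shows that (1.3) has no such examples in a fixed finite dimension.

Halpern's original convergence theorem [3] used the following condition.

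**(H)** All $\alpha_n$ are positive, and there are positive integers $l_n$ with $l_n\alpha_n\to\infty$ and $\alpha_{n+l_n}/\alpha_n\to1$.

It admits $(n+1)^{-a}$ for $0<a<1$ and excludes $1/(n+1)$. Later convergence theorems, such as those of [16] and [5], do without it.

Say that $E$ has **property (P)** if, for some $p\in(1,\infty)$ and some Banach space $X$, the space $\ell_p(X)$ is not isometric to a Hilbert space and is finitely representable in $E$. The latter means that its finite-dimensional subspaces embed in $E$ with distortion arbitrarily close to $1$. Every infinite-dimensional $L^p$ space with $1<p<\infty$, $p\ne2$, has (P). Our main result, Theorem 3.5, is that under (1.4) and (P),
$$R_n(E)\to0\quad\Longleftrightarrow\quad\text{(H)}.$$

Sufficiency follows Halpern's idea of comparing the iterates with the resolvent curve. For necessity we construct bounded orbits that move slowly for an arbitrarily long time and then accelerate. They follow an analogue of the screw lines of von Neumann and Schoenberg [17]. The nonlinearity of $J$ moves energy between frequencies, as a nonlinear reactance does in the work of Manley and Rowe [18]. As in performance estimation [19], we design the orbit first and interpolate an operator afterwards.

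## 2. Preliminaries and Lemmas

The mappings $J$ and $J^{-1}$ are homogeneous and uniformly continuous on bounded sets. The function $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ lies between $(\|x\|-\|y\|)^2$ and $(\|x\|+\|y\|)^2$, and
$$\phi(w,x)=\phi(w,y)+\phi(y,x)+2\langle y-w,Jx-Jy\rangle.\tag{2.1}$$
The point $\Pi_Cz$ is the minimizer of $\phi(\cdot,z)$ on $C$.

**Lemma 2.1** (see [4, 20, 21]).

1. *If $\{u_n\}$ and $\{v_n\}$ are bounded and $\phi(u_n,v_n)\to0$, then $\|u_n-v_n\|\to0$.*
2. *$\phi(w,\Pi_Cz)\le\phi(w,z)$ for $w\in C$ and $z\in E$.*
3. *If $Jz=\alpha Jx+(1-\alpha)Jy$ with $\alpha\in[0,1]$, then for all $w\in E$,*
$$\phi(w,z)\le(1-\alpha)\phi(w,y)+\alpha\min\{\phi(w,x),\,2\langle z-w,Jx-Jw\rangle\}.$$

Adding two instances of (1.2) and using monotonicity gives
$$\Big\langle T_ru-T_sv,\ \frac{Ju-JT_ru}{r}-\frac{Jv-JT_sv}{s}\Big\rangle\ge0.\tag{2.2}$$
A solution $\hat x$ is fixed by every $T_s$, so (2.1) yields
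$$\phi(\hat x,T_ru)+\phi(T_ru,u)\le\phi(\hat x,u).\tag{2.3}$$
Write $z_n=J^{-1}(\alpha_nJx+(1-\alpha_n)Jy_n)$. In the setting of (1.5), it follows by induction that $\phi(\hat x,\cdot)\le4$ at all the points $x_n,y_n,z_n,T_rx$. These points therefore have norm at most $3$.

We associate with the weights the numbers
$$\tau_1=1,\qquad\tau_{n+1}=(1-\alpha_n)\tau_n+1,\qquad\delta_n=\tau_{n+1}-\tau_n=1-\alpha_n\tau_n.\tag{2.4}$$

**Lemma 2.2.** *We have $0<\delta_n\le1$ and $\tau_n\to\infty$. If $\delta_n\to0$, then* (H) *holds.*

*Proof.* We have $\delta_1>0$ and $\delta_{n+1}\ge1-\alpha_n\tau_{n+1}=(1-\alpha_n)\delta_n$. If $\{\tau_n\}$ were bounded, its increments $\delta_n$ would tend to $1$, which is absurd.

Suppose that $\delta_n\to0$, that is, $\alpha_n\tau_n\to1$. Put $\varepsilon_n=\sup_{i\ge n}\delta_i$ and $l_n=\lceil\tau_n/\sqrt{\varepsilon_n}\,\rceil$. Then $l_n\alpha_n\to\infty$ and $1\le\tau_{n+l_n}/\tau_n\le1+l_n\varepsilon_n/\tau_n\to1$. This gives (H). □

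The next lemma is an instance of Minty's extension argument [22].

**Lemma 2.3.** *Let finitely many pairs $(y_i,a_i)\in E\times E^*$ satisfy $\langle y_i-y_l,a_i-a_l\rangle>0$ whenever $a_i\ne a_l$. Then there is a Lipschitz monotone mapping $A:E\to E^*$ with $Ay_i=a_i$ for all $i$.*

*Proof.* Let $S:\mathbb R^d\to E^*$ be a linear injection onto the span of the $a_i$, with transpose $S^*:E\to\mathbb R^d$. Write $a_i=S\bar a_i$ and $\bar y_i=S^*y_i$. For some $\theta>0$ we have $(\bar y_i-\bar y_l)\cdot(\bar a_i-\bar a_l)\ge\theta|\bar a_i-\bar a_l|^2$ for all $i,l$. So $\bar y_i\mapsto\bar y_i-2\theta\bar a_i$ is well defined and nonexpansive. By Kirszbraun's theorem it has a nonexpansive extension $G$ to $\mathbb R^d$. Take $A=(2\theta)^{-1}S(I-G)S^*$. □

From here through Theorem 3.3, **we assume (P)**. We replace $X$ by a line if $p\ne2$, and by a non-Euclidean plane in $X$ if $p=2$. Being finitely representable in $E$, the space $X$ is smooth and strictly convex. Hence the gradient $j:X\to X^*$ of $\|\cdot\|^p/p$ is an odd homeomorphism. It is not linear, since linearity would force $p=2$ and make $\|v\|^2=\langle v,jv\rangle$ a quadratic form.

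For $v,w\in\ell_p^d(X)$ put $[v,w]=\sum_{i=1}^d\langle v(i),j(w(i))\rangle$. A kernel $k:I\times I\to\mathbb R$ is called *representable* if its restriction to each finite subset of $I$ is a limit of matrices $([v_s,v_t])_{s,t}$, with $d$ allowed to vary.

**Lemma 2.4.** *The representable kernels form a convex cone, closed under pointwise limits and under integration against positive measures. If $k$ is representable, then:*

1. *$P(s)P(t)^{p-1}k(s,t)$ is representable for every $P:I\to[0,\infty)$;*
2. *$|k(s,t)|\le k(s,s)^{1/p}k(t,t)^{1-1/p}$;*
3. *if $k=1$ on the diagonal, each finite restriction of $k$ is a limit of matrices $(\langle e_s,Je_t\rangle)_{s,t}$ with unit vectors $e_t\in E$.*

*Proof.* Scaling and concatenating vectors shows that the admissible matrices on a finite set form a closed convex cone. This proves the first assertion. For (1), replace $v_t$ by $P(t)v_t$. Statement (2) is Hölder's inequality.

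In (3) we may normalize the $v_t$. Then $[v_s,v_t]$ is the derivative at $0$ of $h\mapsto\frac12\|v_t+hv_s\|^2$. Choose linear maps $V_n:\ell_p^d(X)\to E$ with $\|V_nv\|\to\|v\|$ for all $v$. When differentiable convex functions converge pointwise to a differentiable function, their derivatives converge. Hence $\langle V_nv_s,JV_nv_t\rangle\to[v_s,v_t]$, and it remains to normalize $V_nv_t$. □

Let $\mathcal K$ be the cone of functions $c:\mathbb R\to\mathbb R$ for which $(\sigma,\sigma')\mapsto c(\sigma'-\sigma)$ is representable. It is invariant under dilations of the variable, and its members satisfy $|c(u)|\le c(0)$.

**Lemma 2.5.** *The cone $\mathcal K$ contains $\cos\omega u$ for every real $\omega$. Moreover, there is $K_0>0$ such that, for all $z\in\mathbb C$ and $\omega_1,\omega_2,\omega_3\in\mathbb R$, it contains*
$$\operatorname{Re}\big(ze^{i(\omega_1+\omega_2+\omega_3)u}\big)+\sum_{l=1}^3\big(\operatorname{Im}z\,\sin\omega_lu+K_0|z|\cos\omega_lu\big).\tag{2.5}$$

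*Proof.* Put $g=j^{-1}$, and give the torus $\mathbb T^d$ its normalized measure. For continuous $F:\mathbb T^d\to X^*$ and $\Omega\in\mathbb R^d$, the function
$$c(u)=\int\langle g(F(\theta)),F(\theta+u\Omega)\rangle\,d\theta\tag{2.6}$$
belongs to $\mathcal K$. Indeed, $c(\sigma'-\sigma)$ is the integral over $\theta$ of $\langle v_\sigma,jv_{\sigma'}\rangle$, where $v_\sigma=g(F(\theta+\sigma\Omega))$. Taking $F(\theta)=\xi\cos\theta$ with $\xi\ne0$ gives a positive multiple of $\cos\omega u$.

We claim that, for some $\xi_1,\xi_2,\xi_3\in X^*$,
$$b:=\int_{\mathbb T^3}g\Big(\sum_l\xi_l\cos\theta_l\Big)\cos\theta_1\cos\theta_2\cos\theta_3\,d\theta\ne0.$$
For a continuous function $\psi$ and $s>0$,
$$\int_{\mathbb T}\psi(s\cos\theta)\cos\theta\,d\theta=\frac1{\pi s}\int_0^s\frac{t(\psi(t)-\psi(-t))}{\sqrt{s^2-t^2}}\,dt.$$
By uniqueness for Abel's integral equation, this vanishes for all $s$ only if $\psi$ is even. If the claim failed, applying this fact to each of the three variables in turn would give
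$$\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,g(\epsilon_1\xi_1+\epsilon_2\xi_2+\epsilon_3\xi_3)=0$$
for all $\xi_1,\xi_2,\xi_3$. Since $g$ is odd, the case $\xi_3=\xi_2$ reads $g(\xi_1+2\xi_2)+g(\xi_1-2\xi_2)=2g(\xi_1)$. The continuous odd mapping $g$ would then be linear, which proves the claim.

Choose $\xi_0$ with $\langle b,\xi_0\rangle=1$. For $\zeta\in\mathbb C$, apply (2.6) to
$$F(\theta)=\sum_{l=1}^3\xi_l\cos\theta_l+\xi_0\operatorname{Re}\big(\zeta e^{i(\theta_1+\theta_2+\theta_3)}\big).$$
The result is
$$c(u)=\operatorname{Re}\Big(\zeta_0e^{i(\omega_1+\omega_2+\omega_3)u}+\sum_{l=1}^3\zeta_le^{i\omega_lu}\Big),$$
with coefficients independent of the frequencies. For $\zeta=0$ the function $F$ is even in each variable. Therefore
$$\zeta_0=\zeta\int\langle g(F(\theta)),\xi_0\rangle e^{i(\theta_1+\theta_2+\theta_3)}d\theta=\zeta(1+o(1))\quad(\zeta\to0).$$
Since $c$ is maximal at $0$, we have $c'(0)=0$ for all frequencies. This forces $\operatorname{Im}\zeta_l=-\operatorname{Im}\zeta_0$ for $l=1,2,3$.

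Fix three small values of $\zeta$ whose corresponding numbers $\zeta_0$ form a triangle with $0$ in its interior. Every $z\in\mathbb C$ is a nonnegative combination of these three numbers, with coefficients $O(|z|)$. The same combination of the three functions $c$ has the form (2.5), except that its coefficients of $\cos\omega_lu$ are some real numbers of size $O(|z|)$. Adding nonnegative multiples of these cosines gives (2.5). □

## 3. Main Results

We need two propositions. The first describes a curve on the unit sphere whose speed can blow up without violating monotonicity. It has no Hilbert space counterpart, because there $c$ would be even, and (3) would make it constant.

**Proposition 3.1.** *Under* (P), *there are $c\in\mathcal K$ and $\gamma>0$ such that:*

1. *$c$ has bounded continuous derivatives up to order four, $c(0)=1$, and $c(u)\to0$ as $|u|\to\infty$;*
2. *$c(u)\le1-\gamma\min\{1,u^2\}$ for all $u$;*
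3. *$e^uc'(u)+c'(-u)=0$ for all $u$.*

*Proof.* Write
$$\mathcal C[h](u)=\int_0^\infty h(\omega)\cos\omega u\,d\omega,\qquad\mathcal S[h](u)=\int_0^\infty h(\omega)\sin\omega u\,d\omega.$$
By Lemma 2.5, $\mathcal K$ contains the nonnegative constants and $\mathcal C[h]$ for every integrable $h\ge0$. Put $W(\omega)=(1+\omega^2)^{-3}$ and, for $0\le\kappa\le1/2$,
$$H_\kappa(\omega)=\frac{(\omega-i\kappa)(\omega-2i\kappa)}{(1+(\omega-i\kappa)^2)^4},\qquad c_\kappa(u)=\frac12\int_{\mathbb R}H_\kappa(\omega)e^{i\omega u}d\omega.$$
Since $H_\kappa(-\omega)=\overline{H_\kappa(\omega)}$, we have $c_\kappa=\mathcal C[\operatorname{Re}H_\kappa]+\mathcal S[\psi]$ with $\psi=-\operatorname{Im}H_\kappa$. Since $H_\kappa=O(W)$, the function $c_\kappa$ has four bounded continuous derivatives and vanishes at infinity. Uniformly in $\kappa$ and $\omega\ge0$,
$$H_\kappa-H_0=O(\kappa W),\qquad\psi=O(\kappa\min\{1,\omega\}W).\tag{3.1}$$
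For the second bound, note that $\psi$ is smooth in $(\kappa,\omega)$ and vanishes when either variable does.

The function $\Theta(z)=z(z^2+\kappa^2)(1+z^2)^{-4}$ is odd and holomorphic for $|\operatorname{Im}z|<1$, and $\omega H_\kappa(\omega)=\Theta(\omega-i\kappa)$. Shifting the line of integration gives
$$e^{\kappa u}c_\kappa'(u)=\frac i2\int_{\mathbb R}\Theta(z)e^{izu}dz,\tag{3.2}$$
which is an odd function of $u$. In particular, $\int_0^\infty\omega\psi(\omega)\,d\omega=c_\kappa'(0)=0$. We now show that $c_\kappa\in\mathcal K$ for small $\kappa$.

*The even part.* Use (2.5) with $z=-1$ and the two triples
$$(1+\nu,\,1+\nu,\,-2-2\nu),\qquad(1+\nu,\,1+\nu,\,-2-\nu),$$
whose sums are $0$ and $\nu$. Integrating over $\nu\in[0,1]$ and adding cosines, we get
$$-1-\mathcal C[\mathbf 1_{[0,1]}]+4K_0\,\mathcal C[\mathbf 1_{[1,4]}]\in\mathcal K.$$
We have $W\le1$, $H_0\ge0$, and $H_0\ge W/2$ on $[1,\infty)$. So for some fixed $\varepsilon>0$ the function $H_0-\varepsilon W+\varepsilon\mathbf 1_{[0,1]}-4K_0\varepsilon\mathbf 1_{[1,4]}$ is nonnegative. Hence
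$$\mathcal C[H_0-\varepsilon W]-\varepsilon\in\mathcal K.\tag{3.3}$$

*The odd part.* Put
$$I(\omega)=\omega^{-2}\int_\omega^\infty\nu\psi(\nu)\,d\nu=-\omega^{-2}\int_0^\omega\nu\psi(\nu)\,d\nu,\qquad q=-\omega I'=\psi+2I.$$
By (3.1), both $I$ and $q$ are $O(\kappa\min\{1,\omega\}W)$. Consequently,
$$\int_\nu^\infty\frac{q(\omega)}\omega\,d\omega=I(\nu),\qquad\tilde I(\nu):=\int_\nu^\infty\frac{|q(\omega)|}\omega\,d\omega=O(\kappa W(\nu)).$$
Use (2.5) with $z=-iq(\omega)$ and the triple $(\nu,\omega-\nu,0)$. Average over $\nu\in[0,\omega]$ and then integrate over $\omega>0$. This gives
$$\mathcal S[q-2I]+K_0\|q\|_{L^1}+2K_0\,\mathcal C[\tilde I]\in\mathcal K.$$
Thus, for a constant $K_1$ independent of $\kappa$,
$$\mathcal S[\psi]+K_1\kappa\,(1+\mathcal C[W])\in\mathcal K.\tag{3.4}$$

Fix $\kappa>0$ so small that $K_1\kappa\le\varepsilon$ and $h:=\operatorname{Re}H_\kappa-H_0+(\varepsilon/2-K_1\kappa)W\ge0$. Adding (3.3), (3.4) and $\varepsilon-K_1\kappa+\mathcal C[h]$, we obtain
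$$c_\kappa-\tfrac\varepsilon2\,\mathcal C[W]\in\mathcal K.$$
Therefore $c_\kappa\in\mathcal K$, $c_\kappa(0)>0$, and
$$c_\kappa(0)-c_\kappa(u)\ge\frac\varepsilon2\int_0^\infty W(\omega)(1-\cos\omega u)\,d\omega.$$
The last integral is at least a positive multiple of $\min\{1,u^2\}$. The function $c(u)=c_\kappa(u/(2\kappa))/c_\kappa(0)$ thus satisfies (1) and (2), and (3.2) gives (3). □

We next pass to discrete time. Let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise. Define $P,Q\ge0$ by
$$P(t)^p=\frac{\chi(t-1/2)}{\chi(t-1/2)+\chi(3/4-t)},\qquad Q^p=1-P^p.$$
Then $P$ is nondecreasing, $P=0$ for $t\le1/2$, and $P=1$ for $t\ge3/4$. All positive powers of $P$ and $Q$ are smooth. For a positive integer $N$ and $s,t>0$, set
$$k(s,t)=P(\tfrac sN)P(\tfrac tN)^{p-1}+Q(\tfrac sN)Q(\tfrac tN)^{p-1}\,c\big(\log\tfrac st\big).\tag{3.5}$$
By Lemma 2.4, $k$ is representable, $k(t,t)=1$ and $|k|\le1$. The variable $t$ will count time backwards. For constants $K,L\ge1$, put
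$$\eta_t=\frac KN+\frac L{t^2},\qquad B(s,t)=(1+\eta_t)k(s,t+1)-k(s,t).$$

**Proposition 3.2.** *There are $K,L,M\ge1$ and integers $N_0>t_0\ge1$, depending only on $c$ and $p$, with the following property. Let $N\ge N_0$ and $\beta_t\in[0,1/N]$, and define*
$$\rho_N=1,\qquad(1+\eta_t)\rho_t=(1-\beta_t)\rho_{t+1}\quad(t_0\le t<N).\tag{3.6}$$
*Then, for all integers $s,t\in[t_0,N)$:*

1. *$\rho_t\ge e^{-K-3}$, $B(t,t)\ge t^{-2}$, and $0\le B(N,t)\le M/N$;*
2. *if $s\ne t$, then $\rho_s^2B(s,s)+\rho_t^2B(t,t)-\rho_s\rho_t\big(B(s,t)+B(t,s)\big)>0$.*

*Proof.* We choose $K$, $L$, $t_0$, $N_0$ in this order, with $t_0\ge2L$ and $N_0\ge K$. Fix integers $t_0\le t<s\le N$, and put
$$\lambda=\rho_s/\rho_t,\qquad d=1-t/s,\qquad\Gamma=e^{K+3}.$$
From (3.6) and $\sum_{i=t}^{s-1}i^{-2}\le2(1/t-1/s)$ we get
$$\frac{K(s-t)}{2N}\le\log\lambda\le\Big(\frac{(K+2)s}N+\frac{2L}t\Big)d\le(K+3)d.\tag{3.7}$$
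In particular, $1<\lambda\le\Gamma$, $\lambda-1\le\Gamma\log\lambda$, and $\rho_t\ge1/\Gamma$. For a kernel $G$, write
$$\Delta G=\lambda G(s,s)+\lambda^{-1}G(t,t)-G(s,t)-G(t,s).$$
Statement (2) says that $\Delta B>0$. By Taylor's formula,
$$B=\frac KNk+\partial_2k+LG_0+G_1,$$
where $G_0(s,t)=k(s,t)/t^2$ and
$$G_1(s,t)=\int_0^1\big[(1-h)\partial_2^2k(s,t+h)+\eta_t\,\partial_2k(s,t+h)\big]dh.$$
We shall use the bounds $\partial_1^a\partial_2^bk=O(s^{-a}t^{-b})$ for $a+b\le4$, which hold uniformly in $N$.

*The first two terms.* Since $k$ is maximal on the diagonal, $\partial_2k$ vanishes there. So $\Delta(\partial_2k)=-S(s,t)$, where $S(s,t)=\partial_2k(s,t)+\partial_2k(t,s)$. We claim that
$$|S(s,t)|\le M_0(s-t)^2/N^3\quad(0<t<s\le N)$$
with $M_0$ independent of $N$. By scaling, it suffices to check this for $N=1$ and real $s,t$.

- If $s\le1/2$, then $S=0$ by Proposition 3.1(3).
- If $s>1/2$ and $t\le1/4$, the same identity gives $\partial_2k(s,t)=Q(s)c'(\log(t/s))/s$. So $S$ is bounded, while $s-t\ge1/4$.
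- On $[1/4,1]^2$, the function $S$ is $C^2$, symmetric, and zero on the diagonal. Its gradient therefore vanishes on the diagonal too, and Taylor's formula applies.

This proves the claim. Also, $\Delta k\ge\lambda+\lambda^{-1}-2\ge(\log\lambda)^2$. Fix $K$ with $K^3/4\ge M_0+1$. Then (3.7) gives
$$\Delta B\ge\frac{(s-t)^2}{N^3}+L\,\Delta G_0+\Delta G_1.\tag{3.8}$$

*The last two terms.* On $[t_0,N]$ we have $\eta_t\le(K+1)/t$ and $|\partial_t\eta_t|\le t^{-2}$. Hence $G=G_0$ and $G=G_1$ satisfy
$$|\partial_1^a\partial_2^bG(s,t)|\le M_1s^{-a}t^{-2-b}\quad(a,b\in\{0,1\})\tag{3.9}$$
on $[t_0,N]^2$, with $M_1$ independent of $L,t_0,N$. It follows that
$$|\Delta G_0|,\ |\Delta G_1|\le M_2\,d^2/t^2,\tag{3.10}$$
with $M_2$ also independent of $L,t_0,N$. For $s>2t$ this is immediate, since $d>1/2$. For $s\le2t$, apply (3.7) and (3.9) to the identity
$$\Delta G=\iint_{[t,s]^2}\partial_1\partial_2G+(\lambda-1)\big(G(s,s)-G(t,t)\big)+\frac{(\lambda-1)^2}\lambda G(t,t).$$
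Since $k(t,s)\le1$, we also have the lower bound
$$t^2\Delta G_0\ge(1-d)^2(\lambda-1)+\lambda^{-1}-k(s,t).\tag{3.11}$$

Fix $L\ge\max\{M_1+1,\,2M_2/\gamma,\,2M_2\Gamma\}$. Then fix $\varepsilon\in(0,1/2]$ and $t_0\ge2L$ with
$$\Gamma\big((K+2)\varepsilon+2L/t_0\big)\le\gamma/4.$$
Finally, fix $\varepsilon'\in(0,\varepsilon)$ such that $|c(u)|\le1/(2\Gamma)$ for $u\ge\log(\varepsilon/\varepsilon')$. There are three cases.

*Case 1: $s\le\varepsilon N$.* Here $k(s,t)=c(\log(s/t))\le1-\gamma d^2$, and (3.7) gives $\lambda-1\le\gamma d/4$. By (3.11),
$$t^2\Delta G_0\ge\gamma d^2-2d(\lambda-1)\ge\gamma d^2/2.$$
So $\Delta B>0$ by (3.8) and (3.10).

*Case 2: $s>\varepsilon N$ and $t\le\varepsilon'N$.* Here $k(s,t)\le1/(2\Gamma)$, so (3.11) gives $t^2\Delta G_0\ge1/(2\Gamma)$. Again $\Delta B>0$.

*Case 3: $t>\varepsilon'N$.* Here $d^2/t^2\le(s-t)^2/(\varepsilon'N)^4$. By (3.8) and (3.10), $\Delta B>0$ once $N>(L+1)M_2/\varepsilon'^4$.

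This proves (2). Next, $B(t,t)=\eta_t+G_1(t,t)\ge(L-M_1)/t^2\ge t^{-2}$. Finally,
$$B(N,t)=(1+\eta_t)P\big(\tfrac{t+1}N\big)^{p-1}-P\big(\tfrac tN\big)^{p-1}.$$
This is nonnegative, and it vanishes unless $t+1>N/2$. In that range it is $O(1/N)$, because $\eta_t=O(1/N)$ and $P^{p-1}$ is Lipschitz. □

**Theorem 3.3.** *Let $E$ have property* (P). *There are $\varepsilon>0$ and integers $N_0>t_0\ge1$, depending only on $E$, such that for all weights satisfying* (1.4),
$$R_{m+N-t_0}(E)\ge\varepsilon\,\delta_m\qquad\text{whenever }N\ge N_0\text{ and }\tau_m/2\le N\le\tau_m.\tag{3.12}$$
*The bound is realized by a variational inequality on the unit ball of $E$ with a Lipschitz monotone operator. The operator and its Lipschitz constant depend on $m$, $N$ and the weights.*

*Proof.* Take the constants of Proposition 3.2, and put
$$U=\frac{14M+1}{\delta_m},\qquad h=\frac{U-1}{\tau_m},\qquad\beta_t=\alpha_{m+N-t-1}\quad(t_0\le t<N).$$
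Then $\beta_t$ is nondecreasing in $t$, and $\beta_t\le\alpha_m<1/\tau_m\le1/N$. Define $\rho_t$ by (3.6). By (2.4),
$$\Lambda_t:=h-U\beta_t\ge\frac{U\delta_m-1}{\tau_m}\ge\frac{7M}N.\tag{3.13}$$

Given unit vectors $e_{t_0},\dots,e_N\in E$, define $x=x_1=Ue_N$ and
$$y_n=(U-h\tau_n)e_N\quad(1\le n\le m),\qquad y_{m+N-t}=\rho_te_t\quad(t_0\le t<N).$$
Thus the orbit moves along a ray until it reaches $y_m=e_N$, and then follows the curve. Define $Jx_{n+1}=\alpha_nJx+(1-\alpha_n)Jy_n$ and $a_n=Jx_n-Jy_n$. From (2.4) and (3.6),
$$a_n=hJe_N\quad(n\le m),\qquad a_{m+N-t}=U\beta_tJe_N+\rho_t\big((1+\eta_t)Je_{t+1}-Je_t\big).$$

Each number $\langle y_i-y_l,a_i-a_l\rangle$ is a linear function of the matrix $(\langle e_s,Je_t\rangle)$, with coefficients independent of the vectors. We show that, for $i\ne l$ with $\max\{i,l\}>m$, this function is strictly positive at the matrix $(k(s,t))$.

*Both indices exceed $m$.* For the corresponding values $s\ne t$, the function equals the positive expression in Proposition 3.2(2) plus
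$$U(\beta_s-\beta_t)\big(\rho_sP(\tfrac sN)-\rho_tP(\tfrac tN)\big).$$
This term is nonnegative, because $\beta$, $\rho$ and $P$ are nondecreasing.

*One index is at most $m$.* The corresponding point is $\rho e_N$ with $\rho\ge1$. The function equals
$$\Lambda_t\big(\rho-\rho_tk(t,N)\big)-\rho\rho_tB(N,t)+\rho_t^2B(t,t).$$
By (3.13) and Proposition 3.2(1), this is at least
$$(\rho-\rho_t)\big(\Lambda_t-\rho_tB(N,t)\big)+\rho_t^2\big(B(t,t)-B(N,t)\big)\ge\frac{6M}N(1-\rho_t)+\rho_t^2\big(B(t,t)-B(N,t)\big).$$
If $t\ge3N/4$, then $B(t,t)=B(N,t)=\eta_t$, and the right side is positive. If $t<3N/4$, then $\rho_t\le(1+K/N)^{-(N-t)}\le4/5$, and the right side is at least $6M/(5N)-M/N>0$.

Let $n=m+N-t_0$. At the matrix $k$, we also have
$$\langle e_{t_0},a_n\rangle\ge\rho_{t_0}B(t_0,t_0)\ge2\varepsilon_0,\qquad\text{where }\varepsilon_0=\tfrac12e^{-K-3}t_0^{-2}.$$
By Lemma 2.4(3), we can choose the $e_t$ so that all the finitely many strict inequalities hold in $E$, and $\|Jx_n-Jy_n\|\ge\varepsilon_0$. Here $\|y_n\|\le1$. If $\|x_n\|>2$, then $\|x_n-y_n\|\ge1$. Otherwise the uniform continuity of $J$ on the ball of radius $2$ applies. In either case $\|x_n-y_n\|\ge\varepsilon_1$, where $\varepsilon_1>0$ depends only on $E$.

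Now divide all the vectors by $U$, so that all $x_i,y_i$ lie in the unit ball $C$. Since $a_1=\dots=a_m$, Lemma 2.3 gives a Lipschitz monotone $A$ with $Ay_i=Jx_i-Jy_i$ for all $i\le n$. With $f=0$ and $\varphi=0$, this implies $y_i=T_1x_i$. Also $\Pi_Cx_i=x_i$. Hence these are the iterates (1.3).

The variational inequality has a solution in $C$, because $A$ is continuous and monotone and $C$ is weakly compact and convex [23]. Therefore $R_n(E)\ge\varepsilon_1/U$, which is (3.12). □

The next proposition does not require (P).

**Proposition 3.4.** *Assume* (1.4). *Then $R_n(E)\to0$ in each of the following cases:* (a) *condition* (H) *holds;* (b) *$E$ is a Hilbert space;* (c) *$E$ is finite-dimensional.*

*Proof.* (a) Let $\mu$ be the modulus of continuity of $J^{-1}$ on the ball of radius $3$. Fix $m\le n$, and put $w=T_{1/\alpha_n}x$ and $\xi=Jx-Jw$, so that $\|\xi\|\le4$. By (2.1) and (2.2),
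$$\phi(w,y_i)+\phi(y_i,x_i)\le\phi(w,x_i)-2\alpha_n\langle y_i-w,\xi\rangle.\tag{3.14}$$
Together with Lemma 2.1, this gives, for $m\le i<n$,
$$\begin{aligned}\phi(w,x_{i+1})&\le(1-\alpha_i)\phi(w,x_i)+2\alpha_i\langle z_i-y_i,\xi\rangle+2(\alpha_i-\alpha_n+\alpha_i\alpha_n)\langle y_i-w,\xi\rangle\\&\le(1-\alpha_i)\phi(w,x_i)+\alpha_i\big[8\mu(4\alpha_m)+48(1-\alpha_n/\alpha_m+\alpha_n)\big].\end{aligned}$$
Iterating, and then using (3.14) with $i=n$, we obtain
$$\phi(y_n,x_n)\le36e^{-(n-m)\alpha_n}+48\Big(1-\frac{\alpha_n}{\alpha_m}\Big)+8\mu(4\alpha_m)+96\alpha_n.\tag{3.15}$$
Let $m=m(n)$ be the least index with $m+l_m\ge n$. Then $m\to\infty$ and $n-m\ge l_{m-1}$. By (H) and (1.4), both $\alpha_n/\alpha_m$ and $\alpha_m/\alpha_{m-1}$ tend to $1$, and so $(n-m)\alpha_n\to\infty$. The right side of (3.15) thus tends to $0$, and it does not depend on the problem. Lemma 2.1(1) gives $R_n(E)\to0$.

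(b) Here $T=T_1$ is firmly nonexpansive and $\|x_{i+1}-Tx_i\|\le4\alpha_i$. Hence $\|x_n-T^lx_{n-l}\|\le4l\alpha_{n-l}$. Along an orbit $\{T^iv\}$, the step lengths are nonincreasing and their squares sum to at most $\|v-\hat x\|^2$. Since $I-T$ is nonexpansive,
$$R_n(E)\le2/\sqrt l+4l\alpha_{n-l}.$$
Let $n\to\infty$ and then $l\to\infty$.

(c) Suppose that a sequence of problems has residuals at least $\varepsilon>0$ at times $n_i\to\infty$. Passing to a subsequence, we may assume that their solutions converge to some $\hat x$, and that their iterates $y_{n_i-t}$ converge to some $v_t$ for each $t\ge0$. Since $\phi(y_l,x_{l+1})\le\alpha_l\phi(y_l,x)$, the iterates $x_{n_i-t}$ converge to $v_{t+1}$. So $\|v_1-v_0\|\ge\varepsilon$.

Put $b_t=Jv_{t+1}-Jv_t$. In the limit, (2.2) and (2.3) give
$$\langle v_t-v_s,b_t-b_s\rangle\ge0,\qquad\phi(\hat x,v_t)+\phi(v_t,v_{t+1})\le\phi(\hat x,v_{t+1})\le4.$$
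The second relation shows that $b_s\to0$. If $v$ is a cluster point of $\{v_s\}$, the first gives $\langle v_t-v,b_t\rangle\ge0$ for all $t$. By (2.1), $\phi(v,v_t)$ is nondecreasing in $t$. It also has a subsequence tending to $0$. So every $v_t$ equals $v$, a contradiction. □

**Theorem 3.5.** *Let $E$ be a uniformly convex and uniformly smooth Banach space with property* (P). *Let the proximal parameter in* (1.3) *be constant, and let the weights satisfy* (1.4). *Then the following are equivalent:*

(a) $R_n(E)\to0$;

(b) $\delta_n\to0$;

(c) *the weights satisfy Halpern's condition* (H).

*Proof.* Theorem 3.3 with $N=\lfloor\tau_m\rfloor$ shows that (a) implies (b). Lemma 2.2 shows that (b) implies (c), and Proposition 3.4 shows that (c) implies (a). □

We record three consequences.

**Corollary 3.6.** *Let $E$ have property* (P), *and let $\alpha_n=a/(n+b)$ with $b\ge0$ and $0\le a<1+b$. Then $\liminf_nR_n(E)>0$. This includes the proximal point algorithm ($a=0$).*

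*Proof.* The sequence $(n+b)/(1+a)$ solves the recursion in (2.4), so it differs from $\tau_n$ by a bounded sequence. Hence $\delta_n\to1/(1+a)$. The integers $m+\lfloor\tau_m\rfloor$ increase in steps of $1$ or $2$. So every large $n$ equals $m+N-t_0$ for some $m$ and some $N\in\{\lfloor\tau_m\rfloor-1,\lfloor\tau_m\rfloor\}$. Apply (3.12). □

**Corollary 3.7.** *If $E$ has property* (P), *then $\limsup_n\sqrt n\,R_n(E)>0$ for all weights satisfying* (1.4).

*Proof.* Otherwise (3.12) gives $\delta_m=o(m^{-1/2})$. Then $\tau_m=o(\sqrt m)$, and $\sqrt m\,\alpha_m=\sqrt m\,(1-\delta_m)/\tau_m\to\infty$. On the other hand, the problem $C=E$, $f=0$, $\varphi=0$, $A=J$, $\|x\|=1$ shows that $R_{m+1}(E)\ge\alpha_m/2$. This is a contradiction. □

**Corollary 3.8.** *Let $X$ be uniformly convex and uniformly smooth, and let $\alpha_n\equiv0$ or $\alpha_n=1/(n+1)$. Then $R_n(\ell_2(X))\to0$ if and only if $X$ is isometric to a Hilbert space.*

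*Proof.* The space $\ell_2(X)$ is uniformly convex and uniformly smooth, by [24] and duality. It is a Hilbert space if $X$ is, and it has (P) otherwise. Apply Proposition 3.4(b) and Corollary 3.6. □

## 4. Examples

**Example 4.1 (spaces).** For $1<p<\infty$, $p\ne2$, infinite-dimensional $L^p$ spaces, the Sobolev spaces $W^{1,p}(\Omega)$ with their usual $p$-norm, and the Schatten class $S_p$ contain $\ell_p$ isometrically. So they have (P).

More generally, let $E$ be infinite-dimensional, let $p_E$ be the supremum of its types, and let $q_E$ be the infimum of its cotypes. By the Maurey–Pisier theorem [25], $\ell_{p_E}$ and $\ell_{q_E}$ are finitely representable in $E$. Hence (P) holds whenever $(p_E,q_E)\ne(2,2)$.

The space $\ell_2(\ell_p^2)$, $p\ne2$, has (P) as well, although its Banach–Mazur distance from $\ell_2$ is at most $2^{|1/p-1/2|}$. An arbitrarily small change of the Hilbert norm can therefore destroy every uniform residual rate of the proximal point algorithm.

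**Example 4.2 (weights).** Let $E=L^p[0,1]$ with $1<p<\infty$, $p\ne2$. On bounded sets, $J^{-1}$ is Hölder continuous and $\phi(y,x)$ dominates a positive multiple of $\|x-y\|^{\max\{2,p\}}$ [20]. For $\alpha_n=(n+1)^{-a}$ with $0<a<1$, take $m=n-\lceil n^{(1+a)/2}\rceil$ in (3.15). This gives $R_n(E)=O(n^{-\theta})$ for some $\theta=\theta(a,p)>0$.

The weights $\log(n+2)/(n+2)$ also satisfy (H), with $l_n=\lceil n/\sqrt{\log(n+2)}\,\rceil$.

The size of the weights alone does not decide the matter. The staircase $\alpha_n=2^{-i}$ for $4^{i-1}\le n<4^i$ stays within a factor $2$ of $n^{-1/2}$. It violates (H), because $\alpha_{n+1}/\alpha_n\not\to1$. Table 1 collects these cases, together with the two weight sequences of [5], used here with constant $r_n$.

**Table 1.** Behaviour of $R_n$.

| $\alpha_n$ | (H) | Hilbert space | $L^p[0,1]$, $p\ne2$ |
|---|---|---|---|
| $0$ | no | $O(n^{-1/2})$ | $\liminf R_n>0$ |
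| $1/(n+1)$ | no | $O(n^{-1})$ | $\liminf R_n>0$ |
| $1/(80n)$ or $1/(100n)$ | no | $\to0$ | $\liminf R_n>0$ |
| staircase | no | $\to0$ | $\limsup R_n>0$ |
| $\log(n+2)/(n+2)$ | yes | $\to0$ | $\to0$ |
| $(n+1)^{-a}$, $0<a<1$ | yes | $\to0$ | $O(n^{-\theta})$ |

## 5. Conclusion

Condition (H) is not needed for the strong convergence of (1.3). In spaces with property (P), for a constant proximal parameter and nonincreasing weights tending to zero, it is exactly what is needed for the residual to tend to zero uniformly over problems.

**Remark 5.1.** The obstruction also affects the Minty gap. In the examples of Theorem 3.3,
$$\sup_{y\in C}\langle x_n-y,Ay\rangle\ge\langle x_n-y_n,Jx_n-Jy_n\rangle\ge\tfrac12\phi(y_n,x_n).$$
So this gap has no uniform rate either when (H) fails.

**Remark 5.2.** We have not decided whether (H) is necessary in infinite-dimensional non-Hilbert spaces without (P), such as $\ell_2\oplus_2\ell_p^2$. Nor have we decided whether it remains necessary when the operators are required to be linear or to share a Lipschitz constant.
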